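# Time-optimal Rydberg-blockaded state-to-state transfers: An NP-hardness result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under ideal Rydberg blockade, a global laser pulse drives independent two-level systems with Rabi frequencies proportional to $\sqrt k$. We ask whether minimal transfer times can be computed efficiently as the number of systems grows. We prove that it is NP-hard to decide whether a given state can be reached exactly within a given time. This holds for $N$ mutually blockaded atoms, and for separate clusters of suitable polynomial sizes. Some cluster targets admit exponentially many locally time-optimal pulses. When the target is a torus, defined by the $N$ populations and one relation among the phases, the minimal time is NP-hard to approximate within a factor $N^{1-\gamma}$ for every $\gamma>0$. All targets are specified to polynomially many bits, and the results do not address transfers with a fixed nonzero infidelity.

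## I. Introduction

The Pontryagin Maximum Principle (PMP) turns the search for a fastest pulse into a search over finitely many initial costates. This is especially promising for Rydberg-blockaded atoms under a global laser. Their dynamics splits into independent two-level systems (TLSs), so the number of parameters grows only linearly with the number of systems.

Astolfi, Jandura and Pupillo [1] formulate the PMP for $N$ such TLSs. For $N=2$ they show that the detuning of a normal extremal moves in a quartic potential, whose coefficients they find numerically. An equation of the same form was obtained for two spins by Boozer [2]. Time-optimal two- and three-qubit gates were computed in Ref. [3], and Hamilton–Jacobi–Bellman equations were solved numerically for two and three TLSs in Ref. [4]. Gradient searches for several cluster sizes show competing branches of local minima [5]. It is then natural to ask whether the remaining search can be replaced by an efficient algorithm for general $N$.

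To our knowledge, the complexity of this problem has not been studied. Hardness is known for control with a finite set of operations [6] and for variational quantum algorithms [7]. There, the operations, generators or observables are engineered for the purpose. Here the Hamiltonians are given by the physics, the TLSs do not interact, and every bounded pulse is allowed. A hard instance must be written entirely into the target.

In this work we show that (i) exact time-optimal state-to-state transfer is NP-hard, in the phase-gate model and in the cluster model with suitable cluster sizes; (ii) one cluster target can be reached by exponentially many locally optimal extremals; and (iii) for a class of target tori, the minimal time is NP-hard to approximate within $N^{1-\gamma}$.

For (i) and (ii), we perturb the resonant pulse, which is an abnormal extremal. At second order, the target fixes the moduli of the Fourier coefficients of the perturbation. At first order, it imposes linear conditions on them. What remains is a phase-retrieval problem. Encoding hard problems in unknown signs or in reflections of zeros is known in phase retrieval [8, 9], and second-order analysis at abnormal controls is standard [10]. The new step is to show that every sufficiently fast pulse solves such a problem, and that every solution yields an exact transfer.

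Section II recalls the models and Sec. III states the results. Section IV contains the proofs. Appendix A records the fact about composite pulses needed for (iii).

## II. From Rydberg blockade to target manifolds

We set $\Omega_{\max}=1$. The $k$-th TLS starts in $|0\rangle_k$ and evolves under [1]

$$H_k(t)=\frac{\sqrt k}{2}\big(u_x(t)\sigma_x+u_y(t)\sigma_y\big),\qquad \mathbf u=\Omega(\cos\varphi,-\sin\varphi).\tag{1}$$

A **pulse** is any measurable $\mathbf u$ with $|\mathbf u|\le1$. We write $U(\lambda)$ for its final propagator when $\sqrt k$ is replaced by $\lambda$. The minimal time $T_{\min}$ is the infimum of the durations of the pulses that reach the target exactly. We consider three kinds of target.

**Case (a): cluster states.** There is one cluster of each size $k$ in a finite set $\mathcal K$, as in Ref. [4]. The phase of each cluster is irrelevant, so the target is a list of Bloch vectors $\mathbf n_k$.

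**Case (b): register states.** In the phase-gate model, $N$ mutually blockaded atoms start in $|+\rangle^{\otimes N}$, and $\mathcal K=\{1,\dots,N\}$. The component $|0\cdots0\rangle$ does not evolve. A target state of the register therefore prescribes every $U(\sqrt k)|0\rangle_k$ with its phase, or equivalently every $U(\sqrt k)\in SU(2)$.

**Case (c): target tori.** Again $\mathcal K=\{1,\dots,N\}$. Let $\beta_k=\langle1|U(\sqrt k)|0\rangle$. Given $p_k\in(0,1)$, the target is

$$|\beta_k|^2=p_k\ \ (1\le k\le N),\qquad \sum_{k=1}^N(-1)^{N-k}\binom{N-1}{k-1}\arg\beta_k\in2\pi\mathbb Z .\tag{2}$$

Like the CZ target of Ref. [1], it fixes the populations and one integer relation among phases.

Cases (a) and (b) can be treated together. Given a pulse on $[0,T]$, the even pulse $\mathbf u(|t|)$ on $[-T,T]$ has propagator

$$U\sigma_zU^{-1}\sigma_z=(\mathbf n\cdot\boldsymbol\sigma)\,\sigma_z,\tag{3}$$

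where $\mathbf n$ is the Bloch vector of $U|0\rangle$. Thus Case (a) amounts to producing prescribed propagators with an *even* pulse of twice the duration. We use this description in the proofs.

## III. Complexity of time-optimal control

Target amplitudes, Bloch vectors, populations and deadlines have rational components, written in binary.

**Theorem 1.** *It is NP-hard to decide, given a target and a deadline $T_0$, whether $T_{\min}\le T_0$. This holds*

- *in Case (a), even for $\mathcal K=\{1,2\}\cup\{4j^2:1\le j\le m\}$ and Bloch vectors that all lie in the $yz$-plane;*
- *in Case (b).*

Call a pulse **locally time-optimal** if no pulse sufficiently close to it in $L^1$ reaches the same target sooner. Pulses are extended by zero for this comparison. Such a pulse satisfies the PMP, whose proof uses only $L^1$-small variations.

**Corollary 1.** *For every sufficiently large even $m$, some target for the $m+2$ clusters of Theorem 1 is reached by at least $\binom m{m/2}$ distinct locally time-optimal pulses, all with durations within $2^{-m}$ of $T_{\min}$.*

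**Theorem 2.** *In Case (c), for every fixed $\gamma>0$, it is NP-hard to approximate $T_{\min}$ within a factor $N^{1-\gamma}$.*

We reduce from the NP-complete problem PARTITION [11]. Given positive integers $a_1,\dots,a_m$, it asks whether

$$\sum_js_ja_j=0\quad\text{for some }s\in\{\pm1\}^m.\tag{4}$$

Put $A=\sum_ja_j$. We may take $m$ even, since appending $A,A,2A$ does not change the answer. Let $L$ be the input length, so that $m\le L$ and $A\le2^L$. We assume that $L$ is large.

The proof of Theorem 1 uses a small parameter $\epsilon$. We write $O^*(x)$ for a quantity bounded in modulus by $2^{p(L)}x$, where the polynomial $p$ depends neither on the instance nor on $\epsilon$. A quantity is **negligible** if it is $O^*(\epsilon^c)$ for an absolute constant $c>0$. Only finitely many such bounds occur. Hence all smallness requirements below are met by $\epsilon=2^{-q(L)}$ for one sufficiently large polynomial $q$.

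Two explicit formulas control the linear algebra. By Lagrange's formula, interpolation at polynomially many points loses only a factor $O^*(1)$, provided the points and their inverse separations are $O^*(1)$. Cauchy's formula is

$$\det\Big[\frac1{x_l-k_i}\Big]_{i,l}=\frac{\prod_{i<l}(x_l-x_i)(k_i-k_l)}{\prod_{i,l}(x_l-k_i)}.\tag{5}$$

## IV. The reduction

### A. From pulses to Fourier coefficients

In this subsection and the next two, the elements of $\mathcal K$ are polynomially bounded in $L$, and $1\in\mathcal K$. Pulses are defined on $[-T/2,T/2]$, and we write $\mathbf u=(1-v,w)$. Then $v\ge0$ and $w^2\le2v$.

We measure the deviation from the resonant pulse of duration $\pi$ by $X_k\in\mathbb R$ and $Y_k\in\mathbb C$. With $R_k=e^{-i\pi\sqrt k\,\sigma_x/4}$, they are defined by

$$R_k^{-1}U(\sqrt k)R_k^{-1}=C_k\mathbb 1-\frac{i\sqrt k}2\big(X_k\sigma_x+\operatorname{Re}Y_k\,\sigma_y-\operatorname{Im}Y_k\,\sigma_z\big).\tag{6}$$

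They determine $U(\sqrt k)$ when $C_k>0$, which holds for all targets and constructed pulses below. For even pulses, Eq. (3) shows that $Y_k$ is real.

Let

$$f(\lambda)=\int_{-\pi/2}^{\pi/2}w(t)e^{i\lambda t}dt,\qquad f_n=f(2n),\qquad f_{-n}=\overline{f_n}.$$

We call $f$ the transform of $w$, and the $f_n$ its coefficients. The Fourier series of $w$ gives

$$f(\lambda)=\frac2\pi\sin\frac{\pi\lambda}2\sum_{n\in\mathbb Z}\frac{(-1)^nf_n}{\lambda-2n}.\tag{7}$$

A size $k$ is **commensurate** if $\sqrt k$ is an even integer. For every other size, $|\sin(\pi\sqrt k/2)|\ge1/(2\sqrt k+1)$. Finally, define

$$Q_k(w)=\frac k\pi\sum_{n\ge1,\ 4n^2\ne k}\frac{|f_n|^2}{4n^2-k}.\tag{8}$$

**Lemma 1.** *Let $0<\delta\le\epsilon$. Suppose that $0\le T-\pi=O^*(\delta)$ and $\int v=O^*(\delta)$. Then, for $k\in\mathcal K$,*

$$Y_k=f(\sqrt k)+O^*(\delta),\qquad X_k=X_*-Q_k(w)+O^*\big(\delta^{3/2}+\delta^{1/2}|f(\sqrt k)|\big),\tag{9}$$

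*where $X_*=T-\pi-\int v+f_0^2/2\pi$ does not depend on $k$. For $k=1$, the term $\delta^{1/2}|f(1)|$ can be omitted.*

*Proof.* Put $\lambda=\sqrt k$. In the interaction picture of the resonant drive, centered at $t=0$, the Hamiltonian is

$$\tfrac\lambda2\big[-v\sigma_x+w\,\Sigma(t)\big],\qquad \Sigma(t)=\cos(\lambda t)\,\sigma_y-\sin(\lambda t)\,\sigma_z .$$

We have $\Sigma(t)\Sigma(t')=e^{i\lambda(t-t')\sigma_x}$ and $\int|w|=O^*(\delta^{1/2})$. In the Dyson series, keep the identity, the terms linear in $v$ or $w$, and the term quadratic in $w$. The remainder is $O^*(\delta^{3/2})$.

Passing to Eq. (6) multiplies this propagator on both sides by $e^{-i\lambda(T-\pi)\sigma_x/4}$. Moreover, by Cauchy–Schwarz, the part of $w$ outside $[-\pi/2,\pi/2]$ has $L^1$ norm $O^*(\delta)$. We obtain the formula for $Y_k$, and

$$X_k=T-\pi-\int v+\frac\lambda2S+O^*(\delta^{3/2}),\qquad S=\iint_{-\pi/2<t'<t<\pi/2}w(t)w(t')\sin\lambda(t-t')\,dt'dt .$$

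For $\lambda\notin2\mathbb Z$ and $|\tau|\le\pi$, we use the Fourier series

$$\sum_{n\in\mathbb Z}\frac{e^{2in\tau}}{4n^2-\lambda^2}=-\frac\pi{2\lambda}\Big(\cot\frac{\pi\lambda}2\cos\lambda\tau+\sin\lambda|\tau|\Big).$$

Set $\tau=t-t'$ and integrate against $w(t)w(t')$. Subtracting $|f(\lambda)|^2$ times the identity at $\tau=0$ gives

$$S=-\frac\lambda\pi\sum_{n\in\mathbb Z}\frac{|f_n|^2-|f(\lambda)|^2}{4n^2-\lambda^2}.$$

This extends by continuity to commensurate $k$. The two terms with $2n=\pm\lambda$ then become derivatives of $|f|^2$, which are $O^*(\delta^{1/2}|f(\lambda)|)$. In the remaining terms, the total contribution of $|f(\lambda)|^2$ obeys the same bound. It vanishes for $\lambda=1$, because $\cot(\pi/2)=0$. What is left of $\lambda S/2$ is $f_0^2/2\pi-Q_k(w)$. ∎

The next lemma shows that the expansion applies to every competing pulse. Its proof is a classical partial-fraction argument for functions of exponential type.

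**Lemma 2.** *Let $0<\delta\le\epsilon$ and $T=\pi+\delta$. If $X_1=O^*(\delta)$ and $U(1)=-i\sigma_x+O^*(\delta^{1/2})$, then $\int v=O^*(\delta)$.*

*Proof.* Put $\tau=T/2$, $\boldsymbol\Gamma=\int\mathbf u$ and $F(\lambda)=\frac12\operatorname{tr}U(\lambda)$. The function $F$ is entire, even, and real on the real axis. It satisfies

$$|F(\lambda)|\le e^{\tau|\operatorname{Im}\lambda|},\qquad F(\lambda)=1-\lambda^2|\boldsymbol\Gamma|^2/8+O(\lambda^4).$$

With $\omega_n=\pi n/\tau$, the residue theorem gives

$$\frac{F(\lambda)-\cos\tau\lambda}{\lambda\sin\tau\lambda}=\frac2\tau\sum_{n\ge1}\frac{1-(-1)^nF(\omega_n)}{\omega_n^2-\lambda^2},$$

since the left side is $O(1/|\lambda|)$ on the circles $|\lambda|=(n+\frac12)\pi/\tau$.

All numerators are nonnegative and $\omega_1>1$. The value at $0$ is therefore at most the value at $1$. Since $F(1)=-X_1/2$,

$$\frac{T^2-|\boldsymbol\Gamma|^2}{4T}\le\frac{F(1)-\cos\tau}{\sin\tau}=O^*(\delta).$$

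For $\mathbf e=\boldsymbol\Gamma/|\boldsymbol\Gamma|$, we obtain $\int|\mathbf u-\mathbf e|^2\le2(T-|\boldsymbol\Gamma|)=O^*(\delta)$. Hence $U(1)=-i\,\mathbf e\cdot\boldsymbol\sigma+O^*(\delta^{1/2})$. The hypothesis on $U(1)$ now gives $1-e_x=\frac12|\mathbf e-(1,0)|^2=O^*(\delta)$. Finally, $\int v=T-|\boldsymbol\Gamma|e_x=O^*(\delta)$. ∎

### B. Encoding the instance

In both cases, $\mathcal K$ will contain $4j^2$ for $1\le j\le J$, and $4J^2$ will be its largest element. Put

$$K=|\mathcal K|,\qquad I=\{J+1,\dots,J+K-2\},\qquad D(x)=\prod_{n\in I}(x-4n^2).$$

Let $\mathcal T$ be the space of real functions on $[-\pi/2,\pi/2]$ whose coefficients vanish unless $n=0$ or $|n|\in I$. In Case (a), we also require these functions to be even. For $\phi\in\mathcal T$ with transform $g$, consider the conditions

$$|g_n|^2=\mu_n\quad(n\in I),\qquad g(\sqrt k)=y_k\quad(k\in\mathcal K).\tag{10}$$

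**Lemma 3.** *In each of Cases (a) and (b), one can choose $\mathcal K$ as in Theorem 1 and numbers $\mu_n,y_k=O^*(1)$, with $y_k=0$ for $k\neq1$, so that the following hold.*

1. *These numbers can be computed to polynomially many bits in polynomial time.*
2. *Each solution of Eq. (4) gives a solution $\phi=O^*(1)$ of Eq. (10).*
3. *If some $\phi\in\mathcal T$ satisfies Eq. (10) up to negligible errors, then Eq. (4) has a solution.*

The first property will be clear from the formulas. We prove the other two separately in each case.

#### Case (a): Unknown signs

Take $J=m$ and $\mathcal K=\{1,2\}\cup\{4j^2:1\le j\le m\}$. Then $I=\{m+1,\dots,2m\}$. Set $y_k=0$ for all $k$, and

$$\mu_{m+j}=\Big(\frac{a_j}{\kappa_{m+j}}\Big)^2,\qquad\kappa_n=\frac2{4n^2-2}-\frac1{4n^2-1}>0 .$$

The $g_n$ are real, and Eq. (7) reads

$$g(\lambda)=\frac{2\sin(\pi\lambda/2)}{\pi\lambda}\Big[g_0-2\sum_{n\in I}\frac{(-1)^ng_n\lambda^2}{4n^2-\lambda^2}\Big].$$

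This vanishes at the commensurate sizes. The condition $g(1)=0$ fixes $g_0$, after which $g(\sqrt2)=0$ becomes $\sum_{n\in I}(-1)^ng_n\kappa_n=0$.

Given a solution $s$, take $(-1)^ng_n=s_j\sqrt{\mu_n}$ for $n=m+j$. Conversely, suppose that Eq. (10) holds up to negligible errors, and let $s_j$ be the sign of $(-1)^ng_n$. Then the integer $\sum_js_ja_j$ is negligible, hence zero. ∎

#### Case (b): Reflected zeros

Take $J=m/2+1$ and $K=N=4J^2$. Let $E(x)=\prod(x-k)$, with the product over the $N-J-1$ sizes that are neither commensurate nor equal to $1$. By Eq. (7), the transforms of elements of $\mathcal T$ are exactly the functions

$$g(\lambda)=\frac{\sin(\pi\lambda/2)}{\lambda}\,\frac{P(\lambda)}{D(\lambda^2)},\tag{11}$$

where $P$ is a real polynomial in $i\lambda$ of degree at most $2N-4=2\deg E+m$.

Put $\theta_j=a_j/A$ and

$$r_s(\lambda)=\prod_{j=1}^m(\cos\theta_j+is_j\lambda\sin\theta_j).$$

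For $P=E(\lambda^2)r_s(\lambda)$, the numbers $|g_n|^2$ do not depend on $s$. Call them $\mu_n$, and set $y_1=E(1)/D(1)$. This $g$ vanishes at $\sqrt k$ for $2\le k\le N$. Since $r_s(1)=\exp(i\sum_js_j\theta_j)$, every solution of Eq. (4) gives a solution of Eq. (10).

Conversely, suppose that Eq. (10) holds up to negligible errors. Divide $P$ by $E(\lambda^2)$. The remainder interpolates negligible values at the zeros of $E(\lambda^2)$, so its coefficients are negligible. The quotient $r$ is a real polynomial in $i\lambda$ of degree at most $m$, and $r(1)-1$ is negligible.

Write $r^*(\lambda)=\overline{r(\bar\lambda)}$. Interpolation at the $2N-4>2m$ points $\pm2n$, $n\in I$, shows that

$$r(\lambda)r^*(\lambda)-\prod_j(\cos^2\theta_j+\lambda^2\sin^2\theta_j)$$

has negligible coefficients. Consider the discs of radius $\rho=1/(10mA)$ about the points $\pm i\cot\theta_j$. Any two are disjoint or identical. On their boundaries, the reciprocal of the product is $O^*(1)$. By Rouché's theorem, $rr^*$ and the product have equally many zeros in each disc.

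The zeros of $r^*$ are the conjugates of those of $r$. Hence, for some signs $s_j$,

$$r(\lambda)=c\prod_j(\cos\theta_j+is_j\lambda\sin\theta_j+e_j),\qquad|e_j|\le\rho .$$

Comparison of leading coefficients shows that $c$ is real. Taking arguments at $\lambda=1$, we find that $\sum_js_j\theta_j$ is within $1/(2A)$ of $\pi\mathbb Z$. This sum lies in $[-1,1]$ and is a multiple of $1/A$, so it is zero. ∎

### C. Exact state-to-state transfers

To reach a target exactly, we must cancel the remainders in Lemma 1. We prepare two kinds of correction.

*Corrections to $X_k$.* Let $I_1,\dots,I_K$ be consecutive blocks of $K+1$ integers following $I$. For each $l$, choose a real even function $\psi_l$ whose coefficients are supported on $\pm I_l$ and whose transform vanishes at every $\sqrt k$, $k\in\mathcal K$. By Eq. (7), this requires at most $K$ homogeneous rational equations in $K+1$ unknowns. A nonzero solution can therefore be found in polynomial time. Normalize it so that the squares of its coefficients on $I_l$ sum to $1$.

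Set $G_{kl}=Q_k(\psi_l)$. By multilinearity, $\det G$ is $\prod_k(k/\pi)$ times a convex combination of determinants (5), with $x_l=4n_l^2$ and $n_l\in I_l$. These determinants have the same sign, because the blocks are ordered and all $x_l$ exceed $\max\mathcal K$. Their reciprocals are $O^*(1)$. Hence

$$G^{-1}=O^*(1).\tag{12}$$

*Corrections to $Y_k$.* For $\xi\in\mathbb C^K$ there is a real function $\chi_\xi=O^*(|\xi|)$, depending real-linearly on $\xi$, whose transform equals $\xi_k$ at $\sqrt k$. To construct it, first assign the coefficients with $1\le n\le J$, which settles the commensurate sizes. For the other sizes, use the real and imaginary parts of coefficients in $I_1$. By Eq. (7), this requires inverting two rescaled Cauchy matrices. For real $\xi$, the function $\chi_\xi$ is even.

We now define the ideal target by

$$X_k^0=-\epsilon^2\,\frac k\pi\sum_{n\in I}\frac{\mu_n}{4n^2-k}-\epsilon^{5/2}\sum_lG_{kl},\qquad Y_k^0=\epsilon y_k .\tag{13}$$

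The **actual target** is a rational one whose coordinates differ from these by at most $\epsilon^3$. It is found in polynomial time by stereographic projection. In Case (a), the ideal propagators are rotations about the $x$-axis, and we round within this circle. The Bloch vectors given by Eq. (3) then lie in the $yz$-plane.

**Proposition 1.** *Every solution of Eq. (4) yields a pulse of duration $\pi+O^*(\epsilon^2)$ that reaches the actual target exactly. In Case (a), the pulse is even.*

*Proof.* Let $\phi$ be given by Lemma 3. Take real parameters $|\alpha_l|\le1$ and complex parameters $|\xi_k|\le\epsilon^{7/4}$, with $\xi$ real in Case (a). On $[-\pi/2,\pi/2]$, set

$$w=\epsilon\phi+\epsilon^{5/4}\sum_l\sqrt{1+\alpha_l}\,\psi_l+\chi_\xi,\qquad u_x=\sqrt{1-w^2}.$$

Extend the pulse equally at both ends by $\mathbf u=(1,0)$, to the total duration

$$T=\pi+\int v-f_0^2/2\pi .$$

Since $v\ge w^2/2$ and $f_0^2\le\pi\int w^2$, we have $0\le T-\pi=O^*(\epsilon^2)$. This choice makes $X_*=0$.

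The functions $\phi,\psi_1,\dots,\psi_K$ have disjoint sets of nonzero coefficients, so their contributions to $Q_k$ add. The term $\chi_\xi$ changes $Q_k$ by $O^*(\epsilon^{11/4})$. Also, $f(\sqrt k)=\xi_k$ for $k\ne1$. Lemma 1 with $\delta=\epsilon^2$ gives

$$X_k=X_k^0-\epsilon^{5/2}(G\alpha)_k+O^*(\epsilon^{11/4}),\qquad Y_k=Y_k^0+\xi_k+O^*(\epsilon^2).$$

The remainders are continuous in $(\alpha,\xi)$. By Eq. (12), reaching the actual target is equivalent to a fixed-point equation $(\alpha,\xi)=\Psi(\alpha,\xi)$, where the two components of $\Psi$ are $O^*(\epsilon^{1/4})$ and $O^*(\epsilon^2)$. In Case (a), the second component is real. Thus $\Psi$ maps the compact convex parameter set continuously into itself, and Brouwer's theorem gives a solution. ∎

**Proposition 2.** *Suppose that a pulse of duration at most $\pi+\epsilon^{5/3}$, even in Case (a), reaches the actual target. Then Eq. (4) has a solution.*

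*Proof.* Put $\delta=\epsilon^{5/3}$, and pad the pulse symmetrically with zeros to duration $\pi+\delta$. Lemma 2 applies, and then so does Lemma 1. It gives $f(\sqrt k)=\epsilon y_k+O^*(\delta)$. In particular, $f_n=O^*(\delta)$ for $1\le n\le J$.

Put $\nu_n=|f_n|^2/\epsilon^2$, and set $\mu_n=0$ outside $I$. The equations for $X_k$ become

$$\sum_{n>J}\frac{k(\nu_n-\mu_n)}{4n^2-k}=\frac{\pi X_*}{\epsilon^2}+O^*(\epsilon^{1/2}),\qquad k\in\mathcal K.\tag{14}$$

Let $\Pi(x)=\prod_{k\in\mathcal K}(x-k)$. For a polynomial $P$ of degree at most $K-2$, the numbers $c_k=P(k)/\Pi'(k)$ satisfy

$$\sum_kc_k=0,\qquad\sum_k\frac{k\,c_k}{x-k}=\frac{xP(x)}{\Pi(x)}.$$

If $P$ has coefficients $O^*(1)$, summing Eq. (14) with these weights eliminates $X_*$:

$$\sum_{n>J}\frac{4n^2P(4n^2)}{\Pi(4n^2)}(\nu_n-\mu_n)=O^*(\epsilon^{1/2}).\tag{15}$$

First take $P=D$. The weight in Eq. (15) vanishes on $I$. For $n>\max I$ it is at least $2^{-p(L)}n^{-2}$, for a fixed polynomial $p$. Therefore

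$$\sum_{n>\max I}\nu_n/n^2=O^*(\epsilon^{1/2}).\tag{16}$$

Next take $P(x)=D(x)/(x-4n^2)$ with $n\in I$. Only this one index of $I$ survives, and Eq. (16) bounds the tail. Hence $\nu_n=\mu_n+O^*(\epsilon^{1/2})$ for every $n\in I$.

It remains to remove the tail from the linear conditions. Parseval's identity gives $\sum_n\nu_n=O^*(\epsilon^{-1/3})$. Split the following sum at $n=\epsilon^{-5/12}$ and apply Cauchy–Schwarz, using Eq. (16) below the split and Parseval's bound above it:

$$\sum_{n>\max I}\sqrt{\nu_n}/n=O^*(\epsilon^{1/24}).$$

Let $\phi\in\mathcal T$ be obtained from $w/\epsilon$ by keeping the coefficients with $n=0$ or $|n|\in I$. By Eq. (7), this changes the transform at each $\sqrt k$ by a negligible amount. Thus $\phi$ satisfies Eq. (10) up to negligible errors, and Lemma 3 applies. ∎

*Proof of Theorem 1.* Choose a rational $T_0\in(\pi+\frac12\epsilon^{5/3},\pi+\epsilon^{5/3})$ of polynomial length. By Propositions 1 and 2, the actual target has minimal time at most $T_0$ exactly when Eq. (4) is solvable. In Case (a), the deadline for the original Bloch vectors is $T_0/2$. All data are computed in time polynomial in $L$. ∎

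*Proof of Corollary 1.* Take all $a_j=1$ in Case (a). Consider the even pulses of duration at most $T_0$ that reach the target. By the proof of Proposition 2, each satisfies $|f_n|\ge\epsilon\sqrt{\mu_n}/2$ on $I$. Classify these pulses by the signs of $(-1)^nf_n$, $n\in I$. The construction in Proposition 1 shows that each of the $\binom m{m/2}$ balanced sign patterns occurs.

The set of controls is weak-* compact, and both $f_n$ and the propagators are weak-* continuous. Each nonempty class therefore contains a shortest pulse. That pulse is locally time-optimal, since the signs are locally constant in $L^1$.

The corresponding pulses for the Bloch vectors have duration at most $T_0/2$. The TLS with $k=1$ must travel a polar angle $\pi/2-O^*(\epsilon^2)$ at speed at most $1$. All these durations are therefore within $2^{-m}$ of $T_{\min}$ for small enough $\epsilon$. ∎

### D. Target tori

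We now prove Theorem 2. Here the populations will determine some zeros of the excitation amplitude up to conjugation, even for pulses much longer than the optimal one.

Take $N=L^c$, with a fixed integer $c\geq3$ to be chosen at the end. Put

$$M=N-1,\qquad h=N^{-2},\qquad\eta=2^{-N^3}.$$

We use the variable $z=h^2\lambda^2$, so that the TLSs sit at $z_k=h^2k\le N^{-3}$. For a pulse of duration at most $Rh$, the Dyson series gives an entire function $B$ with

$$\langle1|U(\lambda)|0\rangle=h\lambda\,B(z),\qquad|B(z)|\le\tfrac R2e^{R\sqrt{|z|}/2}.\tag{17}$$

If $B$ has no zero on $[0,N^{-3}]$, Hadamard's theorem gives $B(z)=B(0)\prod_\zeta(1-z/\zeta)$. The phase combination in Eq. (2) is an $M$-th finite difference, hence an average of an $M$-th derivative. Modulo $2\pi$, it equals

$$-(M-1)!\,h^{2M}\sum_\zeta W(\zeta),\qquad W(\zeta)=\int_{[0,1]^M}\operatorname{Im}\Big(\zeta-h^2\big(1+\textstyle\sum_it_i\big)\Big)^{-M}d^Mt .\tag{18}$$

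We have $W(\bar\zeta)=-W(\zeta)$ and $W(e^{-i\vartheta/M})=\sin\vartheta+O(N^{-2})$. Within distance $1/N$ of the unit circle, the gradient of $W$ is $O(N)$.

#### The target

Let $\zeta=e^{-i\vartheta/M}$ with $0\le\vartheta\le\pi/2$. A factor $\cos\sqrt z-\cos\sqrt\zeta$ in $B$ contributes

$$\widetilde W(\zeta)=\sum_{l\in\mathbb Z}W\big((\sqrt\zeta+2\pi l)^2\big)=W(\zeta)+O(20^{-M})$$

to the sum in Eq. (18). This quantity can be computed to polynomially many bits in polynomial time, as a finite difference of arguments. It is Lipschitz in $\vartheta$, vanishes at $\vartheta=0$, and exceeds $1/2$ at $\vartheta=\pi/2$. Bisection therefore finds points $\zeta_j$ on this arc with

$$|\widetilde W(\zeta_j)-a_j/(2A)|\le\eta.\tag{19}$$

We use the same point for equal $a_j$. Noting that $\zeta_j^{-1}=\bar\zeta_j$, define

$$B_s(z)=\frac{\sin\sqrt z}{2\sqrt z}\prod_{j=1}^m\frac{\cos\sqrt z-\cos\sqrt{\zeta_j^{\,s_j}}}{2}.$$

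For $z\ge0$ we have $|\sqrt z\,B_s(z)|\le1/2$. The function $\mathcal P=B_sB_s^*$ does not depend on $s$. Its zeros in $|z|\le4$ are the $\zeta_j$ and $\bar\zeta_j$. On that disc, for an absolute constant $C$,

$$|\mathcal P(z)|\ge C^{-m}\prod_j|z-\zeta_j|\,|z-\bar\zeta_j|.\tag{20}$$

As target populations, choose rationals $p_k\in(0,1)$ of polynomial length within $\eta$ of $z_k\mathcal P(z_k)$.

#### A partition gives a short pulse

Let $s$ solve Eq. (4). By Eq. (19), the numbers $\sqrt{z_k}\,B_s(z_k)$ satisfy the phase condition up to $m\eta$. Hence there are $\beta_k$ satisfying Eq. (2) exactly and differing from these numbers by at most $\eta^{1/2}+m\eta$.

Put $y=\cos(\lambda h/N)$. Then

$$h\lambda\,B_s(z)=\sin(\lambda h/N)\,q(y)$$

for a polynomial $q$ of degree less than $(m+1)N$. Add to $q$ the polynomial of degree less than $N$ that changes these amplitudes into the $\beta_k$. The interpolation points are separated by at least $N^{-6}/4$, and the sine factors are at least $N^{-3}/2$. On $[-1,1]$, the correction is therefore bounded by $2^{O(N\log N)}\eta^{1/2}<1/2$.

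Appendix A realizes the corrected amplitude with $2(m+1)N$ segments of length $h/N$. Thus

$$T_{\min}\le2(m+1)h.\tag{21}$$

#### A short pulse gives a partition

Suppose that a pulse of duration at most $Nh/10$ reaches the target. Let $B$ be as in Eq. (17). The entire function $BB^*-\mathcal P$ is bounded by $N^2e^{0.6N}$ on $|z|=36$, and by $N^4\eta$ at each $z_k$.

Subtract its interpolating polynomial at the $z_k$, which is bounded by $2^{O(N\log N)}\eta$ on $|z|\le36$. Divide by $\prod_k(z-z_k)$ and apply the maximum modulus principle. For $|z|\le4$, this gives

$$|BB^*-\mathcal P|\le2N^2e^{0.6N}\,7^{-N}+2^{O(N\log N)}\eta\le2^{-N}.\tag{22}$$

Let $\rho=2^{-N/(4m)}$. By Eq. (19) and the gradient bound on $W$, distinct points among the $\zeta_j,\bar\zeta_j$ are separated by at least a constant times $1/(NA)$. This exceeds $2\rho$. In $|z|\le4$, outside the discs of radius $\rho$ about these points, Eq. (20) gives $|\mathcal P|\ge C^{-m}2^{-N/2}>2^{-N}$.

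By Rouché's theorem, $B$ has exactly $m$ zeros in $|z|\le4$. They can be labeled so that the $j$-th lies within $\rho$ of $\zeta_j^{\,s_j}$, for some signs $s_j$. In particular, Eq. (18) applies.

Equations (20) and (22) also give $|B(0)|^2\ge C^{-m}/2$. By Jensen's formula and Eq. (17), $B$ has $O(N\sqrt r)$ zeros in $|z|\le r$ for $r\ge1$. A zero with $|\zeta|>4$ has $|W(\zeta)|\le(|\zeta|/2)^{-M}$. Summing over dyadic annuli, we obtain

$$\sum_\zeta W(\zeta)=\frac1{2A}\sum_js_ja_j+O\big(mN\rho+N2^{-M}\big).\tag{23}$$

This sum is bounded, and $(M-1)!\,h^{2M}\le N^{-3M}$. The expression in Eq. (18) can therefore belong to $2\pi\mathbb Z$ only if it is zero. Since $N\ge L^3$, the error in Eq. (23) is smaller than $1/(2A)$. Hence $\sum_js_ja_j=0$.

If Eq. (4) has no solution, it follows that $T_{\min}\ge Nh/10$. The ratio between this bound and Eq. (21) is $N/(20(m+1))$. It exceeds $N^{1-\gamma}$ once $c\gamma\ge2$ and $L$ is large. This proves Theorem 2. ∎

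## V. Conclusion

Block-diagonalization makes the blockaded dynamics easy to simulate, and the PMP describes its normal extremals by $O(N)$ parameters. Nevertheless, unless P = NP, no polynomial-time algorithm finds the exact minimal transfer time for all targets. The obstruction already appears arbitrarily close to the resonant abnormal extremal, where exponentially many local optima can compete.

Our reductions use exponentially precise targets, and Theorem 1 also uses an exponentially precise deadline. They leave open the complexity at a fixed infidelity. They also leave open the complexity of pure phase gates, in which every TLS returns to its ground state.

## Appendix A

We use the following theorem on composite pulses [12], in the form of Ref. [13, Theorem 3]. Let $P,Q$ be complex polynomials of degrees at most $n$ and $n-1$, with the parities of $n$ and $n-1$ respectively. Suppose that

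$$|P(x)|^2+(1-x^2)|Q(x)|^2=1\quad\text{on }[-1,1].$$

Then a sequence of $n$ constant-phase segments of length $\tau$, followed by a fixed $z$-rotation, has first column $\big(P(x),\,\sin(\lambda\tau/2)Q(x)\big)$, where $x=\cos(\lambda\tau/2)$.

Now let $q$ have degree less than $d$, with $(1-y^2)|q(y)|^2\le1$ on $[-1,1]$. The polynomial $1-(1-y^2)qq^*$ is nonnegative on all of $\mathbb R$. It therefore equals $pp^*$ for a polynomial $p$ of degree at most $d$. Apply the theorem with

$$n=2d,\qquad P(x)=p(2x^2-1),\qquad Q(x)=2x\,q(2x^2-1).$$

The final $z$-rotation multiplies the excitation amplitude by a constant phase, which a constant shift of $\varphi$ reproduces. We obtain a pulse of $2d$ segments with

$$\langle1|U(\lambda)|0\rangle=\sin(\lambda\tau)\,q(\cos\lambda\tau).$$
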